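# Global convergence of the DFP method with derivative-free, Armijo and Wolfe line searches for strongly convex functions with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the unmodified DFP method for the equation $F(x)=0$, where $F$ is the gradient of a strongly convex function on $\mathbb R^n$ with locally Lipschitz Hessian. For arbitrary positive step sizes, we prove that a bounded DFP sequence which stays away from the solution and has square-summable steps has finite length. Consequently, in every dimension, DFP is globally convergent with the derivative-free line searches of Li–Fukushima and Tang–Zhou–Sun, and with the Armijo and Wolfe line searches. This settles, for locally Lipschitz Hessians, the classical question of DFP convergence under the Wolfe conditions, whose answer is known to be negative for merely continuous Hessians. For the Armijo and Wolfe rules and a derivative-free Armijo rule, the convergence is Q-superlinear if the unit step is tried first and the sufficient decrease constant is small enough. The proofs use a new potential function built from minimizers on affine subspaces.

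**Keywords** Nonlinear equation · DFP method · Derivative-free line search · Wolfe conditions · Global convergence · Superlinear convergence

## 1 Introduction

This paper is concerned with the nonlinear equation
$$F(x)=0 \tag{1.1}$$
under the following standing assumption.

**Assumption 1** $F=\nabla f$ for a twice continuously differentiable $f:\mathbb R^n\to\mathbb R$. The Jacobian $G(x):=F'(x)$ is locally Lipschitz, and $G(x)\succeq m_0I$ for some $m_0>0$ and all $x$.

We denote the unique solution by $x^*$ and normalize $f(x^*)=0$. The DFP method (Davidon, 1959; Fletcher & Powell, 1963) sets $x_{k+1}=x_k+\alpha_kd_k$, where $d_k=-B_k^{-1}g_k$ and $g_k=F(x_k)$. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, its update is
$$B_{k+1}=\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)B_k\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)+\frac{y_ky_k^T}{s_k^Ty_k}. \tag{1.2}$$

Powell (1971) proved that DFP converges on strongly convex functions with exact line searches. With Wolfe line searches, Powell (1976) proved convergence of BFGS, and Byrd et al. (1987) treated the convex Broyden class except for its endpoint DFP. The DFP case was posed as an open question by Nocedal (1992). Yuan (1995) obtained convergence under extra hypotheses on the generated sequence, such as summable steps or eventually decreasing gradient norms. Recently, Liu et al. (2026) showed that DFP with Wolfe steps can fail on a strongly convex $C^2$ function. They also prove convergence for Lipschitz Hessians; to our knowledge, that theorem is confined to two variables.

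For (1.1) one also wants line searches that use only values of $F$. Li and Fukushima (1999) combined such a search with a Gauss–Newton-based variant of DFP. Their line search for Broyden-like methods (Li & Fukushima, 2000) is the case $\tau=1$ of the following rule of Tang et al. (2022).

**N-DFLS.** Fix $\gamma,\delta,\sigma_1,\sigma_2\in(0,1)$, $\tau\in(0,1]$ and a positive summable sequence $\{\eta_k\}$. Take $\alpha_k=1$ if $\|F(x_k+d_k)\|\le\gamma\|g_k\|-\sigma_1\|d_k\|^2$. Otherwise take the first $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
$$\|F(x_k+\alpha d_k)\|\le(1+\eta_k)\Phi_k-\sigma_2\|\alpha d_k\|^2, \tag{1.3}$$
where $\Phi_0=\|g_0\|$ and
$$\Phi_{k+1}=(1-\tau)\frac{[(1+\eta_k)\Phi_k+1]\|g_{k+1}\|}{\|g_{k+1}\|+1}+\tau\|g_{k+1}\|.$$

Tang et al. (2022) close by asking how the BFGS and DFP methods behave under N-DFLS. We treat DFP under this rule and under the next three, in which $\delta\in(0,1)$ and $0<c_1<c_2<1$.

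**Armijo rule.** Take the first $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
$$f(x_k+\alpha d_k)\le f(x_k)+c_1\alpha g_k^Td_k. \tag{1.4}$$

**Wolfe rule.** Take any $\alpha>0$ satisfying (1.4) and $F(x_k+\alpha d_k)^Td_k\ge c_2g_k^Td_k$.

**Derivative-free Armijo rule.** Take the first $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
$$[F(x_k+\tfrac\alpha2d_k)+F(x_k+\alpha d_k)]^Td_k\le2c_1g_k^Td_k. \tag{1.5}$$

We prove that, under Assumption 1, DFP converges to $x^*$ with each of the four rules, for every $n$, every $x_0$ and every symmetric positive definite $B_0$. For the last three rules we also prove Q-superlinear convergence, provided the unit step is tried first and $c_1<1/2$ (or $c_1<1/4$ for (1.5)). For N-DFLS we prove global convergence only.

The obstacle in the classical analysis is that a step changes the Hessian by $O(\|s_k\|)$. This perturbs $\operatorname{tr}(G(x_k)^{-1}B_k)$ by $O(\|s_k\|\|B_k\|)$, whereas line searches control only $\sum\|s_k\|^2$ and $\sum|g_k^Ts_k|$. We construct a potential, comparable to this trace, for which $\|B_k\|$ is multiplied only by these summable quantities. Its first ingredient, splitting off the term $g_kg_k^T/g_k^TB_k^{-1}g_k$, goes back to Powell (1971).

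Section 2 states the algorithm and its basic properties. Section 3 constructs the potential. Section 4 proves global and superlinear convergence. Section 5 gives two applications, and Section 6 concludes.

## 2 The DFP method and its basic properties

**Algorithm DFP**

**Step 0** Choose $x_0$ and a symmetric positive definite $B_0$. Set $k:=0$.

**Step 1** If $g_k=0$, stop. Otherwise set $d_k:=-B_k^{-1}g_k$.

**Step 2** Choose $\alpha_k>0$ and set $x_{k+1}:=x_k+\alpha_kd_k$.

**Step 3** Compute $B_{k+1}$ by (1.2), set $k:=k+1$, and go to Step 1.

Since $s_k^Ty_k>0$, every $B_k$ is positive definite. We assume throughout that the algorithm does not stop. The step sizes are arbitrary unless a rule is named.

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Constants may depend on $n$, $f$, the line search parameters and a bounded set containing the points considered. They do not depend on $k$, and in Section 3 they do not depend on the matrices.

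Put $f_k=f(x_k)$ and $A_k=\int_0^1G(x_k+ts_k)\,dt$, so that $y_k=A_ks_k$. Define
$$\ell_k=\sqrt{s_k^Ty_k},\quad \theta_k=-\frac{g_k^Ts_k}{\ell_k},\quad a_k=g_k^TB_k^{-1}g_k,\quad q_k=\frac{s_k^TB_ks_k}{\ell_k^2},\quad \xi_k=g_k+\frac{\theta_k}{\ell_k}y_k.$$
Then $\theta_k\ell_k=\alpha_ka_k$, $\theta_k^2=q_ka_k$ and $\xi_k^Ts_k=0$. For a bounded sequence,
$$\ell_k\asymp\|s_k\|,\qquad 0<\theta_k\lesssim1,\qquad f_{k+1}-f_k+\theta_k\ell_k\asymp\ell_k^2. \tag{2.1}$$
The matrix $C_k=B_k-g_kg_k^T/a_k$ is positive semidefinite and annihilates $s_k$. Hence
$$B_{k+1}=\hat B_k+y_ky_k^T/\ell_k^2,\qquad \hat B_k:=C_k+\xi_k\xi_k^T/a_k,\qquad \hat B_ks_k=0. \tag{2.2}$$

After a linear change of variables that makes $A_k=I$, put $u=s_k/\ell_k$ and $P=I-uu^T$. Then
$$B_{k+1}=PB_kP+uu^T,\qquad g_k=-\frac{\theta_k}{q_k}B_ku,\qquad g_{k+1}=\xi_k-(\theta_k-\ell_k)u. \tag{2.3}$$
In these coordinates $\det B_{k+1}/\det B_k=u^TB_k^{-1}u\ge1/q_k$. Therefore
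$$\operatorname{tr}(A_k^{-1}B_{k+1})=\operatorname{tr}(A_k^{-1}B_k)+1-q_k,\qquad \det B_{k+1}\ge\det B_k/q_k. \tag{2.4}$$

**Lemma 1** *All four rules are well defined and generate bounded sequences with $\sum\|s_k\|^2<\infty$. Moreover:*

(i) *Under N-DFLS, $\|g_k\|\le\Phi_k$ and $\{\|g_k\|\}$ converges.*

(ii) *Under the other three rules,*
$$f_k-f_{k+1}\ge c_1\theta_k\ell_k,\qquad \ell_k\lesssim\theta_k,\qquad \theta_k\ell_k\gtrsim\min\{a_k,\theta_k^2\}. \tag{2.5}$$

*Proof* For N-DFLS, well-definedness, (i) and square summability are Theorem 1 and Lemmas 2 and 3 of Tang et al. (2022). Their proofs do not use the formula for $B_k$. The iterates are bounded because $\|g_k\|\ge m_0\|x_k-x^*\|$.

Wolfe steps exist because $f$ is bounded below. Since $t\mapsto F(x_k+td_k)^Td_k$ is increasing, (1.5) implies (1.4). Thus the other three rules keep the iterates in the initial level set and give the first inequality in (2.5). The second follows from (2.1), and together they give $\sum\ell_k^2<\infty$.

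The Wolfe curvature condition gives $\ell_k\ge(1-c_2)\theta_k$. Both backtracking tests hold whenever $\|\alpha d_k\|\le c\,|g_k^Td_k|/\|d_k\|$ for a small constant $c$. So backtracking ends with either $\ell_k\gtrsim\theta_k$ or $\alpha_k=1$. In the latter case $\theta_k\ell_k=a_k$. □

The next lemma is essentially due to Dennis and Moré (1974).

**Lemma 2** *If $\sum\|s_k\|<\infty$, then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $\|g_k+G(x_k)d_k\|=o(\|d_k\|)$.*

*Proof* Put $M_k=A_k^{-1/2}B_kA_k^{-1/2}$ and $M_k'=A_k^{-1/2}B_{k+1}A_k^{-1/2}$. By (2.3), the spectrum of $M_k'$ lies in the convex hull of $1$ and the spectrum of $M_k$. Also
$$\|M_k'-I\|_F^2\le\|M_k-I\|_F^2-\|(M_k-I)u\|^2.$$
The matrix $M_{k+1}$ is obtained from $M_k'$ by a congruence with $I+O(\ell_k+\ell_{k+1})$. These errors are summable, so $M_k$ and $M_k^{-1}$ are bounded. Summing the displayed inequality then gives $\|(B_k-A_k)s_k\|=o(\|s_k\|)$. Finally, $A_k-G(x_k)\to0$. □

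The following lemma deals with very short steps, which N-DFLS permits. It uses the fact that the update moves eigenvalues towards $1$ (Fletcher, 1970).

**Lemma 3** *Let $\{x_k\}$ be bounded with $s_k\to0$, and put $\mathcal I=\{k:q_k<1/2\}$.*

(i) *We have $|\mathcal I\cap[0,j)|\lesssim1+\sum_{k<j}\ell_k$. In particular, $\mathcal I$ has density zero.*

(ii) *There is a bounded sequence with $0\le X_k\le a_k$ and $X_{k+1}\gtrsim(\theta_k-\ell_k)^2$ such that, for some $c,C>0$ and all large $k$,*
$$X_{k+1}\ge X_k+c\,b_k-C\theta_k\ell_k,\qquad b_k:=\frac{q_k}{1+q_k}\,\xi_k^T(B_k+A_k)^{-1}\xi_k. \tag{2.6}$$

*Proof* For positive definite $B$ and $A$, let $t_i$ be the eigenvalues of $A^{-1}B$, and put
$$\zeta=g^T(B+A)^{-1}g,\qquad p=\sum_i\log_+\frac2{1+t_i}\in[0,n\log2].$$
Let $\zeta_k,p_k$ be the values at $(g_k,B_k,G(x_k))$, and set $X_k=\zeta_ke^{-2p_k}$. This sequence is bounded, and $X_k\le a_k$.

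Let $\zeta,p$ be the values at $(g_k,B_k,A_k)$, and $\zeta',p'$ those at $(g_{k+1},B_{k+1},A_k)$. Replacing $A_k$ by $G(x_k)$ or $G(x_{k+1})$ changes each of $\log\zeta,p,\log\zeta',p'$ by $O(\ell_k)$.

Use the coordinates of (2.3) and drop the index $k$. Put $R=(B+I)^{-1}$, $h=u^TRu\in[\frac1{1+q},1]$ and $\omega=\theta-\ell$. The compression of $B+I$ to $u^\perp$ has inverse $R-Ruu^TR/h$ and determinant $h\det(B+I)$. Hence $\zeta'\ge\omega^2/2$, which gives the lower bound on $X_{k+1}$, and
$$\zeta'=\frac{\omega^2}2+\zeta-\frac{\theta^2\chi^2}h,\qquad \chi:=\frac{1-h}q.$$
From $\xi=-(\theta/q)(B-qI)u$ one computes $b=\theta^2(h-\chi)$. Thus $0\le\chi\le h$ and $\theta^2\chi^2/h\le\theta^2h-b$. Using $\theta^2\le\omega^2+2\theta\ell$ and $\omega^2\le2\zeta'$, we obtain
$$\max\{1,2h\}\,\zeta'\ge\zeta+b-2\theta\ell. \tag{2.7}$$

By interlacing, the update increases neither $p$ nor $\sum_i\log_+\frac{1+t_i}2$. It multiplies $\det(B+I)$ by $2h$. Therefore
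$$p-p'\ge\log\max\{1,2h\}. \tag{2.8}$$
For $k\in\mathcal I$ we have $2h>4/3$. Summing (2.8) proves (i).

By (2.7) and (2.8),
$$X_{k+1}\ge e^{-C\ell_k}\max\{1,2h\}X_k+c\,b_k-C\theta_k\ell_k.$$
For large $k\in\mathcal I$, the coefficient of $X_k$ is at least $1$. For $k\notin\mathcal I$, we have $X_k\le a_k\le2\theta_k^2$, so $\ell_kX_k\lesssim\theta_k\ell_k$. Both cases give (2.6). □

## 3 A potential function

### 3.1 Definition and main estimate

Fix $x\ne x^*$ and put $g=F(x)$. Call a proper subspace $N\subset\mathbb R^n$ *admissible* if $g\notin N^\perp$. Let $x_N$ minimize $f$ on $x+N$, and put
$$z=F(x_N)\in N^\perp,\qquad \Gamma=2(f(x)-f(x_N))>0.$$
Define the symmetric matrix $P_N$ by $w^TP_Nw=\min_{v\in N}(w+v)^TG(x_N)(w+v)$, and set
$$\Sigma(x,N)=P_N+\frac{zz^T}\Gamma,\qquad V(x,N)=\dim N^\perp+\frac{2f(x_N)}\Gamma.$$
The matrix $\Sigma(x,N)$ is positive semidefinite with range $N^\perp$.

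Given $B\succeq0$, let $W\ge0$ be maximal with $Z_1:=B-Wgg^T\succeq0$. Then $g\notin\operatorname{range}Z_1$. While $Z_i\ne0$, put $N_i=\ker Z_i$ and let $\lambda_i$ be maximal with $Z_{i+1}:=Z_i-\lambda_i\Sigma(x,N_i)\succeq0$. The rank drops at each stage, so the process ends with
$$B=Wgg^T+\sum_i\lambda_i\Sigma(x,N_i).$$
We define
$$\Psi(B,x):=2f(x)W+\sum_i\lambda_iV(x,N_i). \tag{3.1}$$

Since $f\asymp\|F\|^2$ on bounded sets, $\Psi(B,x)\asymp\|B\|$. If $B(x'-x)=0$ and $f(x')=f(x)$, the constructions at $x$ and $x'$ coincide, so $\Psi(B,x')=\Psi(B,x)$. This invariance is what $\operatorname{tr}(G(x)^{-1}B)$ lacks.

Put $\rho(x)=(g^TG(x)^{-1}g)^{1/2}$, so that $\rho(x)\asymp\|x-x^*\|\asymp\sqrt{f(x)}$. Write $\rho_k=\rho(x_k)$ and $\Psi_k=\Psi(B_k,x_k)$.

**Theorem 1** *Let Assumption 1 hold. Every bounded sequence generated by Algorithm DFP, with arbitrary positive step sizes, satisfies*
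$$|\Psi_{k+1}-\Psi_k-1+q_k|\lesssim\rho_k(1+q_k)+\frac{\theta_k\ell_k+\ell_k^2}{\rho_k}(1+\Psi_k). \tag{3.2}$$

The rest of this section proves Theorem 1.

### 3.2 The potential at a fixed point

Fix $x$ and write $\rho=\rho(x)$. We pass to *normalized coordinates at $x$* by replacing $f$ with $w\mapsto\rho^{-2}f(x+\rho G(x)^{-1/2}w)$ and $B$ with $G(x)^{-1/2}BG(x)^{-1/2}$. This does not change $\Psi$. Now
$$x=0,\qquad \|g\|=1,\qquad G(0)=I,\qquad 2f(0)=1+O(\rho).$$
On any fixed ball, $G\asymp I$ and $G$ has Lipschitz constant $O(\rho)$. Put
$$\mathcal H=g^\perp,\qquad Q(B)=\operatorname{tr}B+(2f(0)-1)\,g^TBg.$$

Write $\Pi_U$ for the orthogonal projector onto $U$. Admissible subspaces correspond to pairs $(U,m)$, where $U\ne\{0\}$ is a subspace of $\mathcal H$ and $m\in U$, through
$$N^\perp=JU,\qquad Jp:=p+(m^Tp)g.$$
Put $\langle m\rangle=(1+\|m\|^2)^{1/2}$ and $r=1/\langle m\rangle$. Since $N=\mathbb R(g-m)\oplus(\mathcal H\cap U^\perp)$,
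$$\Pi_N=r^2(g-m)(g-m)^T+\Pi_{\mathcal H}-\Pi_U,\qquad w_0:=-\Pi_Ng=r^2(m-g),\qquad\|w_0\|=r. \tag{3.3}$$

We measure the distance from $(U,m)$ to another pair $(\tilde U,\tilde m)$ by
$$\mathfrak d=\|\Pi_U-\Pi_{\tilde U}\|+r\|m-\tilde m\|.$$
A function $Y$ of the pair belongs to $\mathcal O(r^j)$ if $\|Y\|\lesssim r^j$, and $\|Y-\tilde Y\|\lesssim r^j\mathfrak d$ whenever $\mathfrak d\le1/2$. Orders add under products. By (3.3), $\Pi_N\in\mathcal O(1)$ and $w_0\in\mathcal O(r)$.

**Lemma 4** *Define $T=\Pi_{\mathcal H}\Sigma\Pi_{\mathcal H}$, $S=T-\Pi_U$ and $\varepsilon=(V-Q(\Sigma))/\rho$. Then*
$$c\Pi_U\preceq T\preceq C\Pi_U,\qquad S=\Pi_US\Pi_U\in\mathcal O(r),\qquad\varepsilon\in\mathcal O(1). \tag{3.4}$$
*Moreover,*
$$\|\Pi_{\mathcal H}zz^T\Pi_{\mathcal H}/\Gamma-r^2mm^T\|\lesssim r,\qquad |2f(x_N)-Q(zz^T)|\lesssim\rho\,\Gamma. \tag{3.5}$$

*Proof* Write $w=x_N$. Strong convexity gives $\|w\|\asymp r$ and $\Gamma\asymp r^2$. The map
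$$L_N(v)=\Pi_N(F(\Pi_Nv)-g)+(I-\Pi_N)v$$
is uniformly strongly monotone, and $L_N(w)=w_0$. For a pair at distance $\mathfrak d\le1/2$, we have $\|L_N(\tilde w)-L_{\tilde N}(\tilde w)\|\lesssim r\mathfrak d$ and $\|w_0-\tilde w_0\|\lesssim r\mathfrak d$. Hence $w\in\mathcal O(r)$.

The Lipschitz bound on $G$ now gives
$$G(w)-I\in\rho\,\mathcal O(r),\qquad F(w)-g-w\in\rho\,\mathcal O(r^2),$$
$$f(w)-f(0)-g^Tw-\tfrac12\|w\|^2\in\rho\,\mathcal O(r^3).$$
We have $\Pi_NF(w)=0$, $g^Tw=-w_0^Tw$ and $P_N=(\Pi_{N^\perp}G(w)^{-1}\Pi_{N^\perp}+\Pi_N)^{-1}-\Pi_N$. It follows that
$$w-w_0,\ z-g-w_0\in\rho\,\mathcal O(r^2),\qquad\Gamma-r^2\in\rho\,\mathcal O(r^3),\qquad P_N-\Pi_{N^\perp}\in\rho\,\mathcal O(r).$$

By (3.3), the two terms of $T$ are therefore $\Pi_U-r^2mm^T+\mathcal O(r)$ and $r^2mm^T+\mathcal O(r)$. This proves $S\in\mathcal O(r)$ and the first part of (3.5). The range of $T$ is $U$. Its lower bound follows by combining $T\succeq(1-Cr)\Pi_U$ with $T\succeq c(\Pi_U-r^2mm^T)\succeq cr^2\Pi_U$.

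Finally, $\dim U-Q(P_N)\in\rho\,\mathcal O(1)$. Since $\|g+w_0\|^2=g^T(g+w_0)=1-r^2$,
$$2f(w)-Q(zz^T)=(1-\Gamma-\|z\|^2)+(2f(0)-1)(1-(g^Tz)^2)\in\rho\,\mathcal O(r^2).$$
This proves the remaining claims. □

For $\mu\succeq0$ on $\mathcal H$ and any $m\in\mathcal H$, define $E(\mu,m)$ recursively, starting from $E(0,m)=0$. If $\mu\ne0$, put $U=\operatorname{range}\mu$ and evaluate $T,S,\varepsilon$ at $(U,\Pi_Um)$. Let $\lambda$ be maximal with $\mu-\lambda T\succeq0$, and set
$$E(\mu,m)=\lambda\varepsilon+E(\mu-\lambda T,m). \tag{3.6}$$
The same identity then holds with $\lambda$ replaced by any number in $[0,\lambda]$.

The value $E(\mu,m)$ depends on $m$ only through $\beta=\mu m$, so we also write it as $E[\mu,\beta]$. For $B\succeq0$ with blocks $\mu=\Pi_{\mathcal H}B\Pi_{\mathcal H}$ and $\beta=\Pi_{\mathcal H}Bg$, we write $E[B]=E[\mu,\beta]$.

In the construction of Section 3.1, $Z_1=J\mu J^T$ with $m=\mu^\dagger\beta$, and each $\Sigma(x,N_i)$ equals $JT_iJ^T$. So that construction is the recursion (3.6), and
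$$\Psi(B,x)=Q(B)+\rho E[B]. \tag{3.7}$$
Since $|E[B]|\lesssim\sum\lambda_i\lesssim\|B\|$, in the original coordinates we have
$$|\Psi(B,x)-\operatorname{tr}(G(x)^{-1}B)|\lesssim\rho(x)\|B\|. \tag{3.8}$$

### 3.3 Perturbation estimates

We use a standard fact. If $\varphi$ is $L$-Lipschitz on the union of the spectra of symmetric matrices $A$ and $\tilde A$, then $\|\varphi(A)-\varphi(\tilde A)\|_F\le L\|A-\tilde A\|_F$. This is seen by comparing entries between the two eigenbases.

Let $\sigma$ be the smallest positive eigenvalue of $\mu$. In (3.6) we have $1/\lambda=\|T^{1/2}\mu^\dagger T^{1/2}\|$, so $\lambda\asymp\sigma$. Suppose that $(\tilde\mu,\tilde m)$ has $\tilde\sigma\asymp\sigma$, and that its pair is at distance $\mathfrak d\le1/2$. Applying the fact to the pseudoinverse and the square root, and using (3.4), gives
$$|\lambda-\tilde\lambda|+|\lambda\varepsilon-\tilde\lambda\tilde\varepsilon|+\|\lambda T-\tilde\lambda\tilde T\|+\langle\Pi_Um\rangle\|\lambda S-\tilde\lambda\tilde S\|\lesssim\|\mu-\tilde\mu\|+\sigma\mathfrak d. \tag{3.9}$$

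Each induction below has at most $2n$ stages, so constants may grow from one stage to the next.

**Lemma 5** *For $\mu,\tilde\mu\succeq0$ and $m,\tilde m\in\mathcal H$,*
$$|E(\mu,m)-E(\tilde\mu,\tilde m)|\lesssim D:=\langle m\rangle\|\mu-\tilde\mu\|+\|\mu m-\tilde\mu\tilde m\|.$$

*Proof* We use induction on $\operatorname{rank}\mu+\operatorname{rank}\tilde\mu$, the case $0$ being trivial. We may assume $m\in U$ and $\tilde m\in\tilde U$. Put $K=\langle m\rangle$, set $\sigma=\infty$ for a zero matrix, and fix a large constant $C_0$. Note that
$$\|\tilde m-\Pi_{\tilde U}m\|=\|\tilde\mu^\dagger(\tilde\mu\tilde m-\tilde\mu m)\|\le D/\tilde\sigma. \tag{3.10}$$

If $\sigma K\le C_0D$, replace $\mu$ by $\mu-\lambda T$. This changes both $E(\mu,m)$ and $D$ by $O(D)$ and lowers the rank. If $\tilde\sigma K\le C_0D$, do the same with $\tilde\mu$, using $\tilde\lambda\|\tilde m\|\lesssim D$ from (3.10). In both cases the induction hypothesis finishes the proof.

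Otherwise $\min\{\sigma,\tilde\sigma\}>C_0D/K\ge C_0\|\mu-\tilde\mu\|$. Then the ranks are equal, $\sigma\asymp\tilde\sigma$, and $\|\Pi_U-\Pi_{\tilde U}\|\lesssim D/(K\sigma)$. By (3.10), $\|m-\tilde m\|\lesssim D/\sigma$. Thus $\mathfrak d\lesssim D/(K\sigma)$, and $\mathfrak d\le1/2$ if $C_0$ is large. By (3.9),
$$|\lambda\varepsilon-\tilde\lambda\tilde\varepsilon|+\|\lambda T-\tilde\lambda\tilde T\|\lesssim D/K,\qquad\|\lambda Tm-\tilde\lambda\tilde T\tilde m\|\lesssim D.$$
Apply the induction hypothesis to $(\mu-\lambda T,m)$ and $(\tilde\mu-\tilde\lambda\tilde T,\tilde m)$. □

Extend $E$ to all symmetric $\mu$ by $E(\mu,m):=E(\mu_+,m)$, where $\mu_+$ is the positive part. By Lemma 5,
$$|E(\mu,m)-E(\tilde\mu,m)|\lesssim\langle m\rangle\|\mu-\tilde\mu\|. \tag{3.11}$$
The factor $\langle m\rangle$ is unbounded. The next lemma removes it for the two kinds of perturbation that the DFP analysis requires. Write $\hat m=m/\|m\|$, with $\hat m=0$ if $m=0$.

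**Lemma 6** *For symmetric $\mu$, $m\in\mathcal H$ and $t\in\mathbb R$:*

(i) $|E(\mu-tI,m)-E(\mu,m)|\lesssim|t|$.

(ii) $|E(\mu+t\hat m\hat m^T,m)-E(\mu,m)|\lesssim|t|$.

*Proof* (i) Suppose $\mu_+\ne0$ has range $U$. For small $t>0$,
$$(\mu-tI)_+=\mu_+-t\Pi_U,\qquad E(\mu,m)=t\varepsilon+E(\mu_+-tT,m).$$
Apply (3.11) with $\Pi_Um$ in place of $m$. The difference in (i) is at most $Ct(1+\langle\Pi_Um\rangle\|S\|)\lesssim t$. If $\mu_+=0$, the difference vanishes for $t>0$. So the continuous function $t\mapsto E(\mu-tI,m)$ has uniformly bounded right Dini derivatives everywhere, which proves (i).

(ii) Put $Y=t\hat m\hat m^T$ and $\tilde\mu=\mu+Y$. We use induction on the total number of positive eigenvalues of $\mu$ and $\tilde\mu$, the case $0$ being trivial. Let $\sigma$ be the smallest of them, and fix a large $C_0$. If $\sigma\le C_0|t|$, subtract $\sigma I$ from both matrices and use (i) and the induction hypothesis.

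Suppose $\sigma>C_0|t|$. Let $\Pi,\tilde\Pi$ project onto the ranges $U,\tilde U$ of $\mu_+,\tilde\mu_+$. Comparing entries between the two eigenbases, as in Davis and Kahan (1970), gives
$$\|\tilde\Pi(I-\Pi)\|_F\le\frac{|t|}\sigma\|\tilde\Pi\hat m\|,\qquad\|\Pi(I-\tilde\Pi)\|_F\le\frac{|t|}\sigma\|\Pi\hat m\|.$$
Since $\|\tilde\Pi\hat m\|\le\|\Pi\hat m\|+\|\Pi-\tilde\Pi\|$, it follows that
$$\|\Pi-\tilde\Pi\|\le4|t|\,\|\Pi\hat m\|/\sigma. \tag{3.12}$$
Hence $\dim U=\dim\tilde U$, and the pairs $(U,\Pi m)$ and $(\tilde U,\tilde\Pi m)$ are at distance $\mathfrak d\le8|t|/\sigma\le1/2$. Thus (3.9) applies to $\mu_+$ and $\tilde\mu_+$, with right side $O(|t|)$.

Put $\nu=\mu-\lambda I-\lambda S$ and $\tilde\nu=\tilde\mu-\tilde\lambda I-\tilde\lambda\tilde S$. Their positive parts are $\mu_+-\lambda T$ and $\tilde\mu_+-\tilde\lambda\tilde T$. By (3.6) and (3.9), it remains to compare $E(\tilde\nu,m)$ with $E(\nu,m)$. Define
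$$\nu_1=\tilde\mu-\tilde\lambda I-\lambda\tilde\Pi S\tilde\Pi,\qquad\nu_2=\tilde\mu-\tilde\lambda I-\lambda S=\nu+Y+(\lambda-\tilde\lambda)I.$$
Each of the following four replacements changes $E(\cdot,m)$ by $O(|t|)$.

1. *From $\tilde\nu$ to $\nu_1$.* Both positive parts have range in $\tilde U$, so (3.11) applies with $\tilde\Pi m$ in place of $m$. We have $\langle\tilde\Pi m\rangle\asymp\langle\Pi m\rangle$, and (3.9) gives $\|\tilde\nu-\nu_1\|\lesssim|t|/\langle\Pi m\rangle$.
2. *From $\nu_1$ to $\nu_2$.* By (3.4) and (3.12), $\|\nu_1-\nu_2\|\lesssim|t|\,\|\Pi\hat m\|/\langle\Pi m\rangle\le|t|/\langle m\rangle$. Apply (3.11).
3. *From $\nu_2$ to $\nu+Y$.* Apply (i) and (3.9).
4. *From $\nu+Y$ to $\nu$.* The matrix $\nu$ has fewer than $\dim U$ positive eigenvalues. The matrix $\nu+Y$ has at most $\dim U$, because $\nu\preceq-\lambda I$ on $\mathcal H\cap U^\perp$ and $\lambda>|t|$. Apply the induction hypothesis. □

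**Lemma 7** *Let $\kappa>0$.*

(i) *Let $\nu\succeq0$ and $\beta=\nu m$. Let $Y=\kappa\hat m\hat m^T$, or $Y=\kappa\Pi_U$ with $U\supset\operatorname{range}\nu$. Then $|E[\nu+Y,\beta]-E[\nu,\beta]|\lesssim\kappa$.*

(ii) *If $B\succeq0$, $\|e\|=1$ and $Be=0$, then $|E[B+ee^T]-E[B]|\lesssim1$.*

(iii) *If $B,\tilde B\succeq0$ have $\mathcal H$-blocks $\mu,\tilde\mu$, then*
$$|E[B]-E[\tilde B]|\lesssim\|B-\tilde B\|+\kappa+\sqrt{\|B\|/\kappa}\;\|\mu-\tilde\mu\|.$$

*Proof* (i) For the second choice of $Y$, take $m=\nu^\dagger\beta$. Put $\mu=\nu+Y$. In both cases $m\in\operatorname{range}\mu$ and $\mu m=\beta+\kappa m$, and Lemma 6 gives $E(\mu,m)=E(\nu,m)+O(\kappa)$. It remains to show that $E[\mu,\beta]=E(\mu,m)+O(\kappa)$.

Adjoin a variable $t$ and replace $f(w)$ by $f(w)+t^2/2$. This extends $E$, together with Lemmas 5 and 6, to $\mathcal H\oplus\mathbb Re_0$, and it leaves the values on $\mathcal H$ unchanged. For large $R$ put
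$$m_R=m+Re_0,\qquad\mu_R=\mu+\kappa e_0e_0^T-\kappa\hat m_R\hat m_R^T.$$
Using Lemma 6(ii) once and Lemma 6(i) twice, we get
$$\begin{aligned}E(\mu_R,m_R)&=E(\mu+\kappa e_0e_0^T,m_R)+O(\kappa)\\&=E(\mu-\kappa I,m)+O(\kappa)=E(\mu,m)+O(\kappa).\end{aligned}$$

Now let $R\to\infty$. Then $\mu_R\to\mu$, while $\mu_Rm_R=\beta$ exactly. The matrix $\mu_R$ is supported on $\operatorname{range}\mu\oplus\mathbb Re_0$. Its off-diagonal block is $O(R^{-1})$ and its last diagonal entry is $O(R^{-2})$. Taking a Schur complement shows that its negative part is $O(R^{-2})$. Hence $(\mu_R)_+m_R\to\beta$, and Lemma 5 gives $E(\mu_R,m_R)\to E[\mu,\beta]$.

(ii) Write $e=p+tg$ with $p\in\mathcal H$. The blocks of $B$ satisfy $\mu p+t\beta=0$. If $t\ne0$, part (i) with $m=-p/t$ gives
$$E[\mu+pp^T,\beta]=E[\mu,\beta]+O(1).$$
If $t=0$, the same follows by taking $m=\mu^\dagger\beta+Rp$, letting $R\to\infty$ and using Lemma 5. Replacing $\beta$ by $\beta+tp$ then costs $O(1)$, again by Lemma 5.

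(iii) By (i), we may add $\kappa I$ to both $\mu$ and $\tilde\mu$ at a cost of $O(\kappa)$. The vector $m=(\mu+\kappa I)^{-1}\beta$ satisfies $\kappa\|m\|^2\le\beta^T\mu^\dagger\beta\le\|B\|$. Apply Lemma 5. □

### 3.4 Moving the point

**Lemma 8** *In the original coordinates, let $B\succeq0$, $B(x'-x)=0$ and $f(x')\ge f(x)>0$. Then*
$$|\Psi(B,x')-\Psi(B,x)|\lesssim\frac{f(x')-f(x)}{\rho(x)}\|B\|.$$

*Proof* The case of equal values was noted after (3.1). Otherwise use normalized coordinates at $x$, and put $\Delta=2(f(x')-f(0))>0$. The required bound becomes $O(\rho\Delta\|B\|)$.

We use induction on the rank of $B$, the case $B=0$ being trivial. Let $N=\ker B$. The point $x'$ does not minimize $f$ on $x+N$, so $W=0$ at $x'$. Define $x_N,z,\Gamma,P_N$ relative to $x$, now allowing $\Gamma=0$. The first stage at $x'$ removes $\lambda'\Sigma'$ and contributes $\lambda'V'$, where
$$\Sigma'=P_N+\frac{zz^T}{\Gamma+\Delta},\qquad V'=\dim N^\perp+\frac{2f(x_N)}{\Gamma+\Delta}.$$
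Since $\|z\|^2+\Gamma\asymp1$, taking traces in $\lambda'\Sigma'\preceq B$ gives
$$\lambda'\lesssim(\Gamma+\Delta)\|B\|. \tag{3.13}$$
The induction hypothesis applies to $B'=B-\lambda'\Sigma'$. By (3.7), it suffices to prove
$$\Omega:=\lambda'(Q(\Sigma')-V')+\rho(E[B]-E[B'])=O(\rho\Delta\|B\|).$$

*Case $\Gamma=0$.* Here $z=g$ and $P_N=\Pi_U+gg^T$ with $U=N^\perp\cap\mathcal H$. Thus $Q(\Sigma')-V'=2f(0)-1=O(\rho)$. The blocks of $B'$ are $(\mu-\lambda'\Pi_U,\beta)$. Lemma 7(i) gives $|\Omega|\lesssim\rho\lambda'$, and (3.13) finishes this case.

*Case $\Gamma>0$.* Let $(U,m)$ be the pair of $N$, and let $\lambda\Sigma$ be the first stage at $x$. Put $\vartheta=\Delta/(\Gamma+\Delta)$. Then
$$\Sigma'=\Sigma-\vartheta zz^T/\Gamma,\qquad V'=V-2\vartheta f(x_N)/\Gamma.$$
Since $(1-\vartheta)\Sigma\preceq\Sigma'\preceq\Sigma$, we have $0\le\lambda'-\lambda\le\vartheta\lambda'$. By (3.5),
$$V'-Q(\Sigma')=\rho\varepsilon+O(\rho\vartheta).$$
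Also $E[B']=E(\mu',m)$, where (3.4) and (3.5) give
$$\mu'=(\mu-\lambda T)-(\lambda'-\lambda)\Pi_U+\vartheta\lambda'r^2mm^T+Y,\qquad\|Y\|\lesssim\vartheta\lambda'r.$$
All these terms are supported on $U$. Replacing $\Pi_U$ by $I$ therefore leaves the positive part unchanged. Lemma 6 and (3.11) yield
$$E[B']=E(\mu-\lambda T,m)+O(\vartheta\lambda')=E[B]-\lambda\varepsilon+O(\vartheta\lambda').$$
Consequently $|\Omega|\lesssim\rho\vartheta\lambda'\lesssim\rho\Delta\|B\|$, by (3.13). □

*Proof of Theorem 1* Drop the index $k$ where possible, and put $\Lambda=1+\Psi_k$. By (1.2), $\|\hat B\|$ and $\|B_{k+1}\|$ are $O(\Lambda)$. Choose $c>0$ so small that $\ell\le c\rho$ implies $\rho_{k+1}\asymp\rho$.

If $\ell>c\rho$, then $\rho_k,\rho_{k+1}\lesssim\ell$. By (3.8) and (2.4), the left side of (3.2) is $O(\ell\Lambda)=O(\ell^2\Lambda/\rho)$. We now assume $\ell\le c\rho$ and follow (2.2) in three steps.

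*Step 1: from $B$ to $\hat B$ at $x_k$.* Use normalized coordinates at $x_k$, and let $e$ be the unit vector along the step. Put
$$\bar\theta=-g^Te\asymp\theta/\rho,\qquad\bar a=g^TB^{-1}g\gtrsim1/\Lambda,\qquad\bar q=\bar\theta^2/\bar a=q(1+O(\ell)).$$
Let $\bar\xi=g+\bar\theta e$ and $\bar B=C_k+\bar\xi\bar\xi^T/\bar a$. Both $C_k$ and $\bar B$ annihilate $e$. So their blocks satisfy $\beta=\mu m$ with the same vector $m=\Pi_{\mathcal H}e/\bar\theta$. Their $\mathcal H$-blocks differ by $t\hat m\hat m^T$ with $0\le t\le\bar q$. Since $E[B]=E[C_k]$, Lemma 6(ii) gives
$$E[\bar B]=E[B]+O(q).$$
From $\|\bar\xi\|^2=g^T\bar\xi=1-\bar\theta^2$ we also get $Q(\bar B)=Q(B)-q+O(\rho q)$.

In these coordinates $A_k=I+O(\ell)$, so $\|\xi-\bar\xi\|\lesssim\bar\theta\ell$. The $\mathcal H$-components of $\xi$ and $\bar\xi$ are $O(\bar\theta)$. Hence $\|\hat B-\bar B\|\lesssim\Lambda\bar\theta\ell$, and the $\mathcal H$-blocks of these two matrices differ by $O(\bar q\ell)$. Lemma 7(iii), with $\kappa=\bar q\lesssim\Lambda\bar\theta^2$, gives
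$$|E[\hat B]-E[\bar B]|\lesssim q+\Lambda\bar\theta\ell.$$
By (3.7),
$$\Psi(\hat B,x_k)=\Psi_k-q+O(\rho q+\Lambda\theta\ell/\rho).$$

*Step 2: from $x_k$ to $x_{k+1}$.* Since $\hat Bs_k=0$, Lemma 8 and (2.1) give
$$\Psi(\hat B,x_{k+1})=\Psi(\hat B,x_k)+O(\Lambda(\theta\ell+\ell^2)/\rho).$$

*Step 3: from $\hat B$ to $B_{k+1}$ at $x_{k+1}$.* Use normalized coordinates at $x_{k+1}$, again with unit step direction $e$. Then $\hat Be=0$ and $B_{k+1}=\hat B+ee^T+O(\ell)$. Thus $Q(B_{k+1})=Q(\hat B)+1+O(\rho)$. Lemma 7(ii), followed by Lemma 7(iii) with $\kappa=1$, gives
$$|E[B_{k+1}]-E[\hat B]|\lesssim1+\sqrt\Lambda\,\ell\lesssim1+\Lambda\ell^2.$$
Hence $\Psi_{k+1}=\Psi(\hat B,x_{k+1})+1+O(\rho+\Lambda\ell^2/\rho)$.

Adding the three estimates proves (3.2). □

## 4 Global and local superlinear convergence

### 4.1 Global convergence

**Theorem 2** *Let Assumption 1 hold, and let $\{x_k\}$ be generated by Algorithm DFP with arbitrary positive step sizes. If $\{x_k\}$ is bounded, $\inf_k\|g_k\|>0$ and $\sum\|s_k\|^2<\infty$, then $\sum\|s_k\|<\infty$.*

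*Proof* By (2.1), $\sum\theta_k\ell_k<\infty$. The sequence $\{X_k\}$ of Lemma 3 is bounded, so (2.6) gives
$$\sum_k|X_{k+1}-X_k|<\infty,\qquad\sum_kb_k<\infty. \tag{4.1}$$

We first show that $\|B_k\|=O(k)$. For some $c_0>0$,
$$X_{k+1}\ge c_0(\theta_k^2-2\theta_k\ell_k),\qquad X_k\le\theta_k^2/q_k. \tag{4.2}$$
So $q_k\ge2/c_0$ implies $\theta_k^2\lesssim|X_{k+1}-X_k|+\theta_k\ell_k$. Also $q_k=\theta_k^2/a_k=O(\theta_k^2\Psi_k)$, because $\|g_k\|$ is bounded away from zero. Hence $q_k\le2/c_0+\epsilon_k\Psi_k$ with $\sum\epsilon_k<\infty$. Theorem 1 now gives
$$1+\Psi_{k+1}\le(1+\epsilon_k')(1+\Psi_k)+C,\qquad\sum\epsilon_k'<\infty.$$
Thus $\|B_k\|\asymp\Psi_k=O(k)$.

By (4.1), $X_k$ has a limit. Suppose that this limit is zero. Then $\theta_k\to0$ by (4.2), so $\|\xi_k\|$ is eventually bounded away from zero. Hence $b_k\ge c/k$ for all large $k\notin\mathcal I$. Since $\mathcal I$ has density zero, this contradicts (4.1).

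The limit is therefore positive. For large $k\notin\mathcal I$ we have $\theta_k^2\ge X_k/2\ge c>0$, so $\sum_{k\notin\mathcal I}\ell_k<\infty$. Put $L_j=\sum_{k<j}\ell_k$. Since $\ell_k\to0$, Lemma 3(i) gives
$$\sum_{k\in\mathcal I,\ k<j}\ell_k\le C+\tfrac12L_j.$$
Hence $\{L_j\}$ is bounded. □

**Theorem 3** *Let Assumption 1 hold. For every $x_0$ and every symmetric positive definite $B_0$, Algorithm DFP with any of the four rules of Section 1 converges to $x^*$.*

*Proof* Suppose not. By Lemma 1, either $\|g_k\|$ converges or $f_k$ decreases, so $\inf_k\|g_k\|>0$. Lemma 1 and Theorem 2 give $\sum\|s_k\|<\infty$. By Lemma 2, $B_k$ and $B_k^{-1}$ are bounded. Thus $a_k$, $\theta_k$ and $\|d_k\|$ are bounded above and bounded away from zero.

For the Wolfe rule and the two Armijo rules, this contradicts (2.5).

For N-DFLS, it forces $\alpha_k\to0$. So $\alpha_k'=\alpha_k/\delta$ violates (1.3) for all large $k$. However, Lemma 2 gives
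$$F(x_k+\alpha_k'd_k)=(1-\alpha_k')g_k+o(\alpha_k').$$
Since $\|g_k\|\le\Phi_k$ and $\inf_k\|g_k\|>0$, the step $\alpha_k'$ satisfies (1.3) for large $k$. This is a contradiction. □

### 4.2 Local superlinear convergence

**Theorem 4** *Let Assumption 1 hold, and use the Armijo, Wolfe or derivative-free Armijo rule. Then $\sum\|x_k-x^*\|<\infty$.*

*Suppose in addition that $\alpha_k=1$ whenever this value is acceptable, and that $c_1<1/2$ (or $c_1<1/4$ for the derivative-free Armijo rule). Then $\alpha_k=1$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

*Proof* By Theorem 3, $\rho_k\to0$. By (2.5),
$$\frac{\theta_k\ell_k+\ell_k^2}{\rho_k}\lesssim\frac{f_k-f_{k+1}}{\sqrt{f_k}}\le2\big(\sqrt{f_k}-\sqrt{f_{k+1}}\big),$$
and the right side is summable. Fix $\eta\in(0,1)$. For large $k$, Theorem 1 gives
$$\Psi_{k+1}\le\Psi_k+2\eta+(1-\eta)(1-q_k)+\epsilon_k(1+\Psi_k),\qquad\sum\epsilon_k<\infty. \tag{4.3}$$
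It follows first that $\Psi_k=O(k)$. Kronecker's lemma then gives $\sum_{k<j}\epsilon_k(1+\Psi_k)=o(j)$. By (2.4),
$$\sum_{k<j}(1-q_k)\le-\sum_{k<j}\log q_k\le\log\frac{\det B_j}{\det B_0}\le C\log(j+1).$$
Summing (4.3) yields $\limsup_j\Psi_j/j\le2\eta$. Since $\eta$ is arbitrary, $\Psi_j=o(j)$.

For $k\notin\mathcal I$, (2.5) gives $f_k-f_{k+1}\gtrsim a_k\gtrsim f_k/\Psi_k$. Hence $f_{k+1}\le(1-5/k)f_k$ for all large $k\notin\mathcal I$. As $\mathcal I$ has density zero and $f_k$ decreases, $f_k=O(k^{-4})$. Therefore $\sum\|x_k-x^*\|<\infty$.

Lemma 2 now applies. It shows that $\|d_k\|$ is of exact order $\|g_k\|$, that $-g_k^Td_k$ is of exact order $\|g_k\|^2$, and that
$$F(x_k+td_k)=(1-t)g_k+o(\|g_k\|)\quad\text{uniformly for }t\in[0,1].$$
Integrating gives $f(x_k+d_k)-f_k=(\frac12+o(1))g_k^Td_k$. At $\alpha=1$, the left side of (1.5) is also $(\frac12+o(1))g_k^Td_k$, and the Wolfe curvature condition eventually holds. So the unit step is eventually accepted. Then $\|g_{k+1}\|=o(\|g_k\|)$, which is equivalent to $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. □

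**Remark 1** Theorems 3 and 4 cover every strongly convex $C^3$ function on $\mathbb R^n$, with no restriction on its condition number. By the example of Liu et al. (2026), local Lipschitz continuity of the Hessian cannot be weakened to continuity in the Wolfe case.

## 5 Applications to wLCP and SI

The smooth reformulations used by Tang et al. (2022) have singular Jacobians at their solutions; see their Remark 3. We give two formulations that satisfy Assumption 1.

### 5.1 Weighted linear complementarity problem

Consider the wLCP
$$x,s\ge0,\qquad s=Mx+b,\qquad xs=w,$$
where $M$ is symmetric positive definite and $w>0$. Following the forward–backward construction of Patrinos and Bemporad (2013), take $0<\kappa<1/\|M\|$ and put
$$A=I-\kappa M,\qquad\pi_i(t)=\tfrac12\big(t+\sqrt{t^2+4\kappa w_i}\big),\qquad F(x)=A\big(x-\pi(Ax-\kappa b)\big),$$
where $\pi$ acts componentwise.

**Proposition 1** *This $F$ satisfies Assumption 1, and its zero solves the wLCP.*

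*Proof* The map $F$ is smooth and $0<\pi_i'<1$. Hence $F'=A-A\operatorname{diag}(\pi')A$ is symmetric, and $F'\succeq A-A^2\succ0$. The number $\pi_i(t)$ is the positive root of $\pi(\pi-t)=\kappa w_i$. So $F(x)=0$ is equivalent to $x>0$ and $x(Mx+b)=w$. □

### 5.2 System of inequalities

Let $h_1,\dots,h_p$ be convex with locally Lipschitz Hessians, and suppose that the system $h_i(x)\le0$ has a solution $\bar x$. We use the function $\varphi(t)=t^3+|t|^3$ of Tang et al. (2022) as a penalty.

**Proposition 2** *For $\epsilon>0$, the gradient of $f_\epsilon(x)=\sum_i\varphi(h_i(x))+\frac\epsilon2\|x\|^2$ satisfies Assumption 1. Its zero $x_\epsilon$ obeys $\max_ih_i(x_\epsilon)\le(\epsilon\|\bar x\|^2/4)^{1/3}$.*

*Proof* The function $\varphi=2t_+^3$ is convex and nondecreasing, and $\varphi''$ is Lipschitz. This gives Assumption 1. The bound follows from $f_\epsilon(x_\epsilon)\le f_\epsilon(\bar x)$. □

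## 6 Conclusions

For strongly convex functions with locally Lipschitz Hessian, the unmodified DFP method is globally convergent in every dimension with N-DFLS, the Li–Fukushima search, the Wolfe rule and the two Armijo rules. For the last three it is Q-superlinearly convergent under the conditions of Theorem 4. The common source of these results is inequality (3.2), which holds for arbitrary step sizes.

We have not proved superlinear convergence under N-DFLS, and we have not treated the BFGS part of the question of Tang et al. (2022). The constants in Section 3 may grow rapidly with $n$, so we make no claim about practical efficiency, and no numerical experiments are reported.
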